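# Cost-Independent Reformulations of the Two-Stage Robust Network Flow Problem, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simchi-Levi, Wang and Wei (2019) rewrote the two-stage robust minimum cost flow problem on $n$ nodes as a single-stage problem with at most $(K+1)^n+2^n$ linear constraints, where $K$ is bounded by the sum of the integer arc costs. We determine how many constraints are needed in the worst case. Suppose that $m_c$ arcs have finite capacity, that each capacity varies by a factor of at most $\kappa\in[1,\infty]$ over all decisions and scenarios, and that the cost guarantee may use capacities enlarged by a factor $1+\varepsilon$, where $0\le\varepsilon\le1$. Then the answer is
$$\Big(\Theta\big(\min\{1+m_c/n,\ \kappa/\varepsilon\}\big)\Big)^{n-1}.$$
The case $\varepsilon=0$ is exact reformulation. For fixed $\kappa<\infty$ and $\varepsilon>0$, the size is $2^{O(n)}$ for every directed network, all nonnegative real costs and every compact uncertainty set. When capacities are purchased in the first stage at linear cost and supplies range over a polytope, we also obtain a randomized $(1+\varepsilon)$-approximation algorithm whose running time is $(O(1/\varepsilon))^{n-1}$ times a polynomial.

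*Key words:* robust optimization, network flows, constraint generation, random sampling, extended formulations

## 1. Introduction

A distributor positions stock before it sees orders, and a network operator installs capacity before it sees traffic. Both then route a flow at minimum cost. If the first decision is judged by its worst outcome over an uncertainty set, the result is the two-stage robust minimum cost flow (TRMCF) problem.

Duality eliminates the second stage at the price of one constraint for each relevant vector of node potentials. The number of these constraints governs the size of a direct formulation, bounds the number of iterations of constraint generation, and bounds the work of separation by enumeration. This paper asks how small that number can be made.

**Literature Review.** Atamtürk and Zhang (2007) studied two-stage robust network flow and design and proved NP-hardness. Poss et al. (2026) classify the complexity of general two-stage robust problems, and Rada et al. (2026) study worst-case minimum cost flows with interval capacities.

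*Exact Reformulations:* Theorem 1 of Simchi-Levi et al. (2019) uses $2^n$ feasibility constraints and one cost constraint for each integer potential in $[0,K]^n$. In general $K$ is the sum of the arc costs. Their count also bounds the iterations of constraint generation (CG) and of the column-and-constraint generation (C&CG) method of Zeng and Zhao (2013). It is classical that only vertices of the dual are needed. With $m$ arcs there are at most $\binom{m}{n-1}$ of them, a bound of order $2^{\Theta(n\log n)}$ for dense networks. Without capacities there are at most $\binom{2n-2}{n-1}$ (Gelfand et al. 1997, Develin and Sturmfels 2004; see Balinski and Russakoff 1984 for transportation problems).

*Approximate Descriptions:* A convex body in $\mathbb R^d$ can be approximated within a factor $1-\varepsilon$ about its centroid by a polytope with $2^{O(d)}\varepsilon^{-(d-1)/2}$ vertices (Naszódi et al. 2020, improving Barvinok 2014). Enlarging capacities instead corresponds to scaling about the zero supply vector, which in a directed network may lie on the boundary of the set of routable supplies. These results therefore do not apply, and we show that the correct dependence here is $\varepsilon^{-d}$.

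**Main Contribution.** Let $m_c$ be the number of capacitated arcs, and let $\kappa$ be the largest factor by which a capacity can vary. For $0\le\varepsilon\le1$, put $\Delta=\min\{1+m_c/(n-1),\,\kappa/\varepsilon\}$. We prove three results.

1. There is a formulation with $(O(\Delta))^{n-1}$ constraints (Theorem 1). It keeps every solution of the original problem and enforces robust feasibility exactly. Its cost bound is valid once capacities are multiplied by $1+\varepsilon$.
2. For polyhedral data and $\varepsilon>0$, a randomized CG algorithm gives the same guarantee in time $(O(\kappa'/\varepsilon))^{n-1}$ times a polynomial (Theorem 2). Here $\kappa'$ measures only variation across scenarios, so $\kappa'=1$ whenever only supplies are uncertain.
3. In the worst case $(\Omega(\Delta))^{n-1}$ constraints, or scenarios, are necessary. With auxiliary variables, essentially the cube root of this number is still necessary (Theorem 3).

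For $\varepsilon=0$, our upper bound interpolates between the two vertex counts above, up to the constant in the base. The principal new results are the bound $(O(\kappa/\varepsilon))^{n-1}$, which involves neither the costs nor the number of arcs, and the matching lower bound. The upper bound combines a counting argument for potentials with the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001).

**Notation.** Vectors are bold, and $t^+=\max\{t,0\}$ is applied entrywise. For an arc $e=(i,j)$, let $\nabla_e\mathbf p=p_i-p_j$. For a node set $S$, let $b(S)=\sum_{i\in S}b_i$, and let $\mathrm{out}(S)$ be the set of arcs leaving $S$. Euler's number is $\mathrm e$. The letter $C$ denotes an absolute constant that may differ between statements.

## 2. The Model

Consider a directed network with nodes $1,\dots,n$, where $n\ge2$, and with $m$ arcs, none of them loops or parallel. Opposite arcs are allowed. Put $d=n-1$, and let $\mathbf N$ be the node-arc incidence matrix. The arcs are divided into a set $\mathcal A_c$ of $m_c$ capacitated arcs and a set $\mathcal A_\infty$ of uncapacitated arcs. For supplies $\mathbf b$ with $\mathbf 1^T\mathbf b=0$ and capacities $\mathbf u\ge\mathbf 0$, define
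$$\Pi(\mathbf b,\mathbf u)=\min\{\mathbf f^T\mathbf y:\ \mathbf N\mathbf y=\mathbf b,\ \mathbf y\ge\mathbf 0,\ y_e\le u_e\ \ \forall e\in\mathcal A_c\}.$$
This function is jointly convex, and equals $+\infty$ when no flow exists. The first-stage decision is $\mathbf x\in\mathcal X$ and the scenario is $\boldsymbol\zeta\in\mathcal U$.

**Assumption 1.** *The set $\mathcal U$ is nonempty and compact, and $\mathbf f$ is a nonnegative real vector.*

**Assumption 2.** *The maps $\mathbf b(\mathbf x,\boldsymbol\zeta)$ and $\mathbf u(\mathbf x,\boldsymbol\zeta)$ are jointly affine, with $\mathbf 1^T\mathbf b=0$ and $\mathbf u\ge\mathbf 0$ on $\mathcal X\times\mathcal U$.*

**Assumption 3.** *The network is connected when directions are ignored.*

Assumption 3 loses no generality. Feasibility forces each component to be balanced, and then merging one node from each component changes no flow cost.

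Write $\Pi_\varepsilon(\mathbf x,\boldsymbol\zeta)=\Pi\big(\mathbf b(\mathbf x,\boldsymbol\zeta),(1+\varepsilon)\mathbf u(\mathbf x,\boldsymbol\zeta)\big)$, and let
$$\mathcal E_\varepsilon=\{(\mathbf x,\delta)\in\mathcal X\times\mathbb R:\ \Pi_0(\mathbf x,\boldsymbol\zeta)<\infty\text{ and }\Pi_\varepsilon(\mathbf x,\boldsymbol\zeta)\le\delta\ \ \forall\boldsymbol\zeta\in\mathcal U\}.$$
The TRMCF problem is $\mathrm{OPT}=\min\{\mathbf c^T\mathbf x+\delta:(\mathbf x,\delta)\in\mathcal E_0\}$.

**Definition 1.** A system of constraints is an *$\varepsilon$-reformulation* if its set of solutions in $\mathcal X\times\mathbb R$ contains $\mathcal E_0$ and is contained in $\mathcal E_\varepsilon$.

A $0$-reformulation is exact. For $\varepsilon>0$, an optimal solution of an $\varepsilon$-reformulation is robustly feasible under the original capacities, and costs at most OPT under the enlarged ones. No bound is asserted on its cost under the original capacities.

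The *capacity ratio* $\kappa$ is the maximum over $e\in\mathcal A_c$ of $\sup u_e/\inf u_e$, with both extrema taken over $\mathcal X\times\mathcal U$. We set $\kappa=\infty$ if some infimum is zero, $\kappa=1$ if $m_c=0$, and $\kappa/0=\infty$. Fixed positive capacities have $\kappa=1$.

## 3. Computational Algorithms

We construct the reformulation in §3.1 and use it for constraint generation in §3.2.

### 3.1. TRMCF Reformulation

We need two standard facts (Ahuja et al. 1993). Call a node set $S$ *admissible* if no uncapacitated arc leaves it. First, $\Pi(\mathbf b,\mathbf u)<\infty$ if and only if
$$b(S)\le\sum_{e\in\mathrm{out}(S)}u_e\quad\text{for all admissible }S.\tag{1}$$
Second, define
$$\mathcal D=\{\mathbf p\in\mathbb R^n:\ p_n=0,\ \nabla_e\mathbf p\le f_e\ \ \forall e\in\mathcal A_\infty\},$$
$$q_e(\mathbf p)=(\nabla_e\mathbf p-f_e)^+\quad(e\in\mathcal A_c),\qquad V(\mathbf p;\mathbf b,\mathbf u)=\mathbf b^T\mathbf p-\mathbf u^T\mathbf q(\mathbf p).$$
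Whenever $\Pi(\mathbf b,\mathbf u)$ is finite,
$$\Pi(\mathbf b,\mathbf u)=\max_{\mathbf p\in\mathcal D}V(\mathbf p;\mathbf b,\mathbf u).\tag{2}$$

Call $\mathbf p\in\mathcal D$ *basic* if its tight arcs, those with $\nabla_e\mathbf p=f_e$, connect all nodes when directions are ignored. The maximum in (2) is attained at a basic potential. Indeed, suppose the tight arcs of a maximizer form several components. Shifting the potentials of one component is feasible in both directions and changes $V$ linearly until a new arc becomes tight. The slope must be zero, so we can merge two components, restore $p_n=0$, and repeat.

We count potentials of a more general kind. A *threshold* is a pair $(e,t)\in\mathcal A_c\times\mathbb R$, and $\mathbf p$ *exceeds* it if $\nabla_e\mathbf p>t$. For a finite set $\mathcal H$ of thresholds, let $\mathcal H^+=\mathcal H\cup\{(e,f_e):e\in\mathcal A_\infty\}$.

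A potential $\mathbf p\in\mathcal D$ is *$\mathcal H$-basic* if the pairs $(e,t)\in\mathcal H^+$ with $\nabla_e\mathbf p=t$ connect all nodes. Its *level* is the number of thresholds in $\mathcal H$ that it exceeds. The basic potentials are the $\mathcal H_0$-basic ones for $\mathcal H_0=\{(e,f_e):e\in\mathcal A_c\}$.

For general hyperplane arrangements, the number of vertices of low level grows with the number of hyperplanes (Clarkson and Shor 1989). Here it does not. The proof extends the encoding of dual vertices by degree vectors that is used for transportation problems (Balinski and Russakoff 1984).

**Proposition 1.** *For every $\mathcal H$ and $L\ge0$, the $\mathcal H$-basic potentials of level at most $L$ lie in a set $\mathcal P(\mathcal H,L)\subseteq\mathcal D$ of size at most $\big(22(1+L/d)\big)^d$. This set can be found by solving at most that many linear programs.*

*Proof.* For each integer vector $\mathbf z$ with $\mathbf 1^T\mathbf z=0$ and $\|\mathbf z\|_1\le4L+2d$, consider
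$$\max_{\mathbf p'\in\mathcal D}\ \ \mathbf z^T\mathbf p'-2\sum_{(e,t)\in\mathcal H}(\nabla_e\mathbf p'-t)^+.\tag{3}$$
If a maximizer exists, put one in $\mathcal P(\mathcal H,L)$.

The first $d$ coordinates determine $\mathbf z$, and $\mathbb Z^d$ has at most $2^d\binom{\lfloor R\rfloor+d}{d}\le(2\mathrm e(R+d)/d)^d$ points of $\ell_1$-norm at most $R$. The number of vectors $\mathbf z$ is therefore at most $(6\mathrm e+8\mathrm eL/d)^d\le(22(1+L/d))^d$.

Let $\mathbf p$ be $\mathcal H$-basic of level at most $L$, and choose a spanning tree $T\subseteq\mathcal H^+$ of tight pairs. For $h=(e,t)\in\mathcal H^+$, let $y_h=2$ if $\nabla_e\mathbf p>t$, let $y_h=1$ if $h\in T$, and let $y_h=0$ otherwise. Put $\mathbf z=\sum_hy_h\mathbf N_e$, where $\mathbf N_e$ is the column of arc $e$. Then $\|\mathbf z\|_1\le2(2L+d)$.

Up to an additive constant, the objective of (3) on $\mathcal D$ is
$$\sum_{h=(e,t)\in\mathcal H^+}\Big[y_h(\nabla_e\mathbf p'-t)-2(\nabla_e\mathbf p'-t)^+\Big].$$
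Each bracket is nonpositive and vanishes at $\mathbf p'=\mathbf p$. For $h\in T$ it equals $-|\nabla_e\mathbf p'-t|$. Since $T$ spans the nodes, $\mathbf p$ is the unique maximizer. □

Taking $\mathcal H=\mathcal H_0$ and $L=m_c$ bounds the number of basic potentials. To remove the dependence on $m_c$, we replace $\mathcal H_0$ by a random set of thresholds for which potentials of low level suffice.

The hyperplanes $b(S)=0$, for nonempty proper node sets $S$, divide the $d$-dimensional space $\{\mathbf b:\mathbf 1^T\mathbf b=0\}$ into at most $(2^n)^d\le2^{n^2}$ open *chambers*. Call a chamber *routable* if it lies in the cone $\{\mathbf N\mathbf y:\mathbf y\ge\mathbf 0\}$. This cone has dimension $d$. By (1) with all arcs uncapacitated, it is described by inequalities $b(S)\le0$. Hence it is the union of the closures of the routable chambers.

**Lemma 1.** *Let $\mathcal C$ be a routable chamber. Consider a feasible finite system consisting of $p_n=0$ and inequalities $\nabla_e\mathbf p\le t$, at least one for every arc. There are a solution $\mathbf p'$ and a set $T$ of $d$ inequalities, tight at $\mathbf p'$ and forming a spanning tree, such that for every $\mathbf b\in\mathcal C$ the point $\mathbf p'$ uniquely maximizes $\mathbf b^T\mathbf p$ subject only to $p_n=0$ and $T$.*

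*Proof.* Fix $\mathbf b\in\mathcal C$. The linear program and its dual are both feasible, so there is an optimal basis. It is a spanning tree $T$ with nonnegative multipliers. The multiplier of a tree arc is $b(S)$, where $S$ is the component of its tail after the arc is deleted from $T$. This number is nonzero and has the same sign throughout $\mathcal C$. Thus every vector in $\mathcal C$ is a strictly positive combination of the columns of $T$, which gives the claim. □

Now suppose that $m_c\ge2d$, and fix $\bar{\mathbf u}>\mathbf 0$, $W>0$ and $0<\theta\le1$. Set
$$\mu=\frac{\theta W}{4m_c},\qquad\bar k=\Big\lceil\frac{4m_c}{\theta}\Big\rceil,\qquad\rho=\frac{2d}{m_c}.$$
The *grid thresholds* are $(e,\,f_e+k\mu/\bar u_e)$ for $e\in\mathcal A_c$ and $k=0,\dots,\bar k$. Those with $k=\bar k$ are the *top* thresholds. The random set $\mathcal H_W$ contains every top threshold, and contains each other grid threshold independently with probability $\rho$.

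**Proposition 2.** *Fix a routable chamber $\mathcal C$ and a potential $\mathbf p\in\mathcal D$ with $\bar{\mathbf u}^T\mathbf q(\mathbf p)\le W$. With probability at least $1/4$, there is an $\mathcal H_W$-basic potential $\mathbf p'$ of level at most $20d/\theta$ such that*
$$\mathbf b^T\mathbf p'\ge\mathbf b^T\mathbf p\quad\forall\,\mathbf b\in\operatorname{cl}\mathcal C,\qquad\bar{\mathbf u}^T\big(\mathbf q(\mathbf p')-\mathbf q(\mathbf p)\big)^+\le\theta W/2.\tag{4}$$

*Proof.* Since $\bar u_eq_e(\mathbf p)\le W\le\bar k\mu$, the potential $\mathbf p$ exceeds no top threshold. Let $\mathcal G$ be the set of the other grid thresholds that $\mathbf p$ does not exceed.

For $\mathcal R\subseteq\mathcal G$, apply Lemma 1 to the potentials in $\mathcal D$ that exceed no top threshold and no threshold of $\mathcal R$. This system contains $\mathbf p$. Denote the resulting point and tree by $\mathbf p(\mathcal R)$ and $T(\mathcal R)$.

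Now take $\mathcal R=\mathcal H_W\cap\mathcal G$ and $\mathbf p'=\mathbf p(\mathcal R)$. Then $\mathbf p'$ is $\mathcal H_W$-basic and satisfies the first part of (4).

*Newly exceeded thresholds.* Let $\mathcal V$ be the set of thresholds in $\mathcal G$ that $\mathbf p'$ exceeds. We bound its size by the argument of the sampling lemma. Fix $h\in\mathcal G$ and put $\mathcal R'=\mathcal R\setminus\{h\}$. If $h\notin T(\mathcal R'\cup\{h\})$, then uniqueness in Lemma 1 gives $\mathbf p(\mathcal R')=\mathbf p(\mathcal R'\cup\{h\})$, and this point does not exceed $h$. Consequently,
$$\Pr[h\in\mathcal V]\le\Pr[h\in T(\mathcal R'\cup\{h\})]=\rho^{-1}\Pr[h\in T(\mathcal R)].$$
Summing over $h$ gives $\mathbb E|\mathcal V|\le d/\rho=m_c/2$. Hence $|\mathcal V|\le m_c$ with probability at least $1/2$.

*Level.* Every threshold of $\mathcal H_W$ exceeded by $\mathbf p'$ is also exceeded by $\mathbf p$. The number of grid thresholds exceeded by $\mathbf p$ is
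$$\sum_{e\in\mathcal A_c}\big\lceil\bar u_eq_e(\mathbf p)/\mu\big\rceil\le W/\mu+m_c\le5m_c/\theta.$$
In expectation at most $10d/\theta$ of them are sampled, so at most $20d/\theta$ are sampled with probability at least $1/2$. This event depends only on thresholds outside $\mathcal G$. It is therefore independent of the event $|\mathcal V|\le m_c$, and both occur with probability at least $1/4$.

*Error.* Suppose $q_e(\mathbf p')>q_e(\mathbf p)$. The interval $[q_e(\mathbf p),q_e(\mathbf p'))$ contains at least $\bar u_e(q_e(\mathbf p')-q_e(\mathbf p))/\mu-1$ multiples of $\mu/\bar u_e$. Because $\mathbf p'$ exceeds no top threshold, each multiple gives an element of $\mathcal V$. Summing over the arcs,
$$\bar{\mathbf u}^T(\mathbf q(\mathbf p')-\mathbf q(\mathbf p))^+\le\mu(|\mathcal V|+m_c)\le2\mu m_c=\theta W/2.\qquad\square$$

Only a few values of $W$ are needed, whatever the magnitudes of the data. The next lemma is a weak form of a lemma of Goemans (see Radzik 1998), and is proved in Appendix A.

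**Lemma 2.** *As $\mathbf p$ ranges over the basic potentials, the positive values of $\bar{\mathbf u}^T\mathbf q(\mathbf p)$ meet $O(m^4\log(m+1))$ of the intervals $(2^{j-1},2^j]$, $j\in\mathbb Z$.*

**Proposition 3.** *Let $\bar{\mathbf u}>\mathbf 0$, $1\le\kappa<\infty$ and $0<\varepsilon\le1$. There is a set $\mathcal P\subseteq\mathcal D$ of size at most $(C\kappa/\varepsilon)^d$ such that*
$$\Pi(\mathbf b,(1+\varepsilon)\mathbf u)\ \le\ \max_{\mathbf p\in\mathcal P}V(\mathbf p;\mathbf b,\mathbf u)\ \le\ \Pi(\mathbf b,\mathbf u)\tag{5}$$
*whenever $\bar{\mathbf u}/\kappa\le\mathbf u\le\bar{\mathbf u}$ and $\Pi(\mathbf b,\mathbf u)<\infty$.*

*For rational data, a subset of $\mathcal D$ that satisfies (5) for all such $(\mathbf b,\mathbf u)$ with probability at least $1-\eta$ can be computed in time $(C\kappa/\varepsilon)^d$ times a polynomial in the input size and $\log(1/\eta)$.*

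*Proof.* The right inequality follows from (2). Put $\theta=\varepsilon/\kappa$. If $m_c\le2d/\theta$, take $\mathcal P(\mathcal H_0,m_c)$. It contains every basic potential and has size at most $(66/\theta)^d$.

Otherwise $m_c>2d/\theta$. For each right endpoint $W$ of an interval counted in Lemma 2, draw $r=\lceil9n^2+3\log_2(1/\eta)\rceil$ independent copies of $\mathcal H_W$. Let $\mathcal P$ be the union of $\mathcal P(\mathcal H_0,0)$ and all the resulting sets $\mathcal P(\mathcal H_W,20d/\theta)$.

Consider a routable chamber $\mathcal C$ and a basic $\mathbf p$ with $W/2<\bar{\mathbf u}^T\mathbf q(\mathbf p)\le W$. By Propositions 1 and 2, the probability that no $\mathbf p'\in\mathcal P$ satisfies (4) is at most $(3/4)^r\le\eta2^{-3n^2}$. There are at most $2^{n^2}$ chambers and at most $m^d\le2^{2n^2}$ basic potentials. So with probability at least $1-\eta$, a suitable $\mathbf p'$ exists for every pair $(\mathcal C,\mathbf p)$. Assume this event.

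Given $(\mathbf b,\mathbf u)$, let $\mathbf p$ be a basic maximizer in (2) for $(\mathbf b,(1+\varepsilon)\mathbf u)$. If $\mathbf q(\mathbf p)=\mathbf 0$, then $\mathbf p\in\mathcal P(\mathcal H_0,0)$ and $V(\mathbf p;\mathbf b,\mathbf u)=\Pi(\mathbf b,(1+\varepsilon)\mathbf u)$.

Otherwise, choose a routable chamber whose closure contains $\mathbf b$, and take the corresponding $\mathbf p'$. We have $\theta W/2\le\theta\,\bar{\mathbf u}^T\mathbf q(\mathbf p)\le\varepsilon\,\mathbf u^T\mathbf q(\mathbf p)$. Together with (4) and $\mathbf u\le\bar{\mathbf u}$, this gives
$$V(\mathbf p';\mathbf b,\mathbf u)\ge\mathbf b^T\mathbf p-\mathbf u^T\mathbf q(\mathbf p)-\theta W/2\ge\mathbf b^T\mathbf p-(1+\varepsilon)\mathbf u^T\mathbf q(\mathbf p)=\Pi(\mathbf b,(1+\varepsilon)\mathbf u).$$

For existence take $\eta=1/2$. Then $|\mathcal P|=O(n^2m^4\log(m+1))\,(462/\theta)^d$, which is at most $(C/\theta)^d$ because $m\le n^2$.

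For rational data, the values in Lemma 2 have polynomial encoding length, so the algorithm uses every $W=2^j$ with $|j|$ up to a polynomial bound. Each program (3) has polynomial size because $1/\theta<m_c$. □

We return to the two-stage problem. As Simchi-Levi et al. (2019) observed, the worst scenario for a fixed cut or potential does not depend on $\mathbf x$, because $\mathbf b$ and $\mathbf u$ are affine. Fix any $\mathbf x_0\in\mathcal X$. Let $\boldsymbol\zeta^S\in\mathcal U$ maximize the left side minus the right side of (1) at $\mathbf x_0$. Let $\boldsymbol\zeta^{\mathbf p}\in\mathcal U$ maximize $V(\mathbf p;\mathbf b(\mathbf x_0,\boldsymbol\zeta),\mathbf u(\mathbf x_0,\boldsymbol\zeta))$.

**Theorem 1.** *Under Assumptions 1–3, let $0\le\varepsilon\le1$ and $\Delta=\min\{1+m_c/(n-1),\,\kappa/\varepsilon\}$. There is a set $\mathcal P\subseteq\mathcal D$ such that the constraints of*
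$$\begin{aligned}\min_{\mathbf x\in\mathcal X,\ \delta}\quad&\mathbf c^T\mathbf x+\delta\\ \text{s.t.}\quad&\sum_{i\in S}b_i(\mathbf x,\boldsymbol\zeta^S)\le\sum_{e\in\mathrm{out}(S)}u_e(\mathbf x,\boldsymbol\zeta^S)&&\forall\text{ admissible }S,\\ &\mathbf b(\mathbf x,\boldsymbol\zeta^{\mathbf p})^T\mathbf p-\mathbf u(\mathbf x,\boldsymbol\zeta^{\mathbf p})^T\mathbf q(\mathbf p)\le\delta&&\forall\,\mathbf p\in\mathcal P\end{aligned}\tag{6}$$
*form an $\varepsilon$-reformulation with at most $(C\Delta)^{n-1}$ linear inequalities.*

*Proof.* By (1), the first group of constraints says exactly that $\Pi_0(\mathbf x,\boldsymbol\zeta)<\infty$ for all $\boldsymbol\zeta$. It has at most $2^n\le4^d$ members. The second group says that $V(\mathbf p;\mathbf b(\mathbf x,\boldsymbol\zeta),\mathbf u(\mathbf x,\boldsymbol\zeta))\le\delta$ for all $\mathbf p\in\mathcal P$ and all $\boldsymbol\zeta\in\mathcal U$.

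If $\Delta=1+m_c/d$, let $\mathcal P$ be the set of basic potentials. Then (6) is exact by (2), and Proposition 1 bounds its size. Otherwise $\kappa<\infty$ and $\varepsilon>0$. Apply Proposition 3 with $\bar u_e=\sup_{\mathcal X\times\mathcal U}u_e$. The two inequalities in (5) give the two inclusions in Definition 1. □

**Remark 1.** For integer costs, a basic potential is integral and its entries differ by at most $\sum_ef_e$. The exact form of (6) thus keeps a subset of the constraints in the general formulation of Simchi-Levi et al. (2019).

### 3.2. Constraint Generation Procedure

Theorem 1 gives iteration bounds that do not depend on the costs. Suppose that each iteration adds a violated constraint of (6), as in CG, or adds $\Pi_0(\mathbf x,\boldsymbol\zeta)\le\delta$ for the scenario of that constraint, as in C&CG. By (1) and (2), that constraint is never violated again. At most $(C\Delta)^{n-1}$ additions therefore occur.

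Constraint generation has a further advantage: it can build a new set $\mathcal P$ at each trial point. The dependence of the capacities on $\mathbf x$ then no longer matters.

**Theorem 2.** *Under Assumptions 1–3, let the data be rational, with $\mathcal X$ a polyhedron and $\mathcal U$ a polytope, both given by inequalities. Suppose that OPT is finite and that a given $\kappa'\ge1$ satisfies*
$$\max_{\boldsymbol\zeta\in\mathcal U}u_e(\mathbf x,\boldsymbol\zeta)\le\kappa'\min_{\boldsymbol\zeta\in\mathcal U}u_e(\mathbf x,\boldsymbol\zeta)\qquad\forall\,\mathbf x\in\mathcal X,\ e\in\mathcal A_c.$$
*For $0<\varepsilon\le1$, a randomized algorithm finds, with probability at least $1-\eta$, a point $(\mathbf x,\delta)\in\mathcal E_\varepsilon$ with $\mathbf c^T\mathbf x+\delta\le\mathrm{OPT}$. Its running time is $(C\kappa'/\varepsilon)^{n-1}$ times a polynomial in the input size and $\log(1/\eta)$.*

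*Proof.* Choose the scenarios in the exact form of (6) to be vertices of $\mathcal U$. Then $\mathcal E_0$ is described by inequalities of polynomial encoding length. In particular, the numerator and denominator of OPT are at most $2^\beta$ in absolute value, for a known polynomial bound $\beta$.

*Separation.* Fix a target $\tau$. At a query $(\mathbf x,\delta)$, first test the inequalities of $\mathcal X$, the inequality $\mathbf c^T\mathbf x+\delta\le\tau$, and the cut constraints of (6). Return any that is violated.

If none is violated, put $\bar u_e=\max_{\boldsymbol\zeta}u_e(\mathbf x,\boldsymbol\zeta)$. Delete the arcs with $\bar u_e=0$, merge components as described after Assumption 3, and compute $\mathcal P$ by Proposition 3 with ratio $\kappa'$. If a single node remains, take $\mathcal P=\{\mathbf 0\}$. For each $\mathbf p\in\mathcal P$, maximize $V$ over $\mathcal U$ by linear programming.

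If some value exceeds $\delta$, we have a scenario with $\Pi_0(\mathbf x,\boldsymbol\zeta)>\delta$. Compute an optimal basic potential for this scenario in the original network and return its constraint, which is violated. Otherwise, *accept* the query. Every returned inequality is valid, and an accepted point lies in $\mathcal E_\varepsilon$ unless the sampling failed.

*Optimization.* Given a separation oracle and a bound on the encoding length of the inequalities, the ellipsoid method finds a point of a polyhedron or proves it empty in oracle-polynomial time (Grötschel et al. 1988, Theorem 6.4.1). Run it on $\mathcal E_0\cap\{\mathbf c^T\mathbf x+\delta\le\tau\}$, stopping at the first acceptance. Until then all answers are those of a true separation oracle. Each run therefore either produces a point of value at most $\tau$ or proves that $\tau<\mathrm{OPT}$.

Bisection on $[-2^\beta-1,2^\beta]$ yields a number $\tau_-<\mathrm{OPT}$ and a point of value at most $\tau_+$, where $\tau_+-\tau_-<2^{-2\beta}$. The interval $(\tau_-,\tau_+]$ contains at most one rational with denominator at most $2^\beta$. If there is one, find it by continued fractions and make a last run with that target. If $\mathrm{OPT}\le\tau_+$, this target equals OPT. In either case the best point found has value at most OPT.

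There are polynomially many queries, so a union bound controls the failure probability. □

## 4. Applications and Worst-Case Examples

### 4.1. Capacity Design with Routing Costs

Suppose that capacities are purchased in the first stage, so that $\mathbf u=\mathbf x\in\mathcal X=\mathbb R_+^{m_c}$, $\mathbf c\ge\mathbf 0$ and $\mathbf b=\mathbf b(\boldsymbol\zeta)$. The extra capacity can then be bought, and the guarantee becomes an ordinary approximation ratio.

**Corollary 1.** *Consider a feasible rational instance of this design problem, with $\mathcal U$ a polytope given by inequalities. For $0<\varepsilon\le1$, a solution of total worst-case cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found with probability at least $1-\eta$, in time $(C/\varepsilon)^{n-1}$ times a polynomial in the input size and $\log(1/\eta)$.*

*Proof.* Apply Theorem 2 with $\kappa'=1$ and purchase $(1+\varepsilon)\mathbf x$. Since $\delta\ge0$, the total cost is at most $(1+\varepsilon)\mathbf c^T\mathbf x+\delta\le(1+\varepsilon)\mathrm{OPT}$. □

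### 4.2. A Matching Lower Bound

By a *scenario formulation* we mean a system $\Pi_0(\mathbf x,\boldsymbol\zeta)\le\delta$, with $\boldsymbol\zeta$ ranging over a finite subset of $\mathcal U$. This is the form of the C&CG master problem.

**Theorem 3.** *Let $n\ge2$, $0\le\bar m\le n(n-1)$, $1\le\kappa<\infty$ and $0\le\varepsilon\le1$. Suppose that $\Delta=\min\{1+\bar m/(n-1),\,\kappa/\varepsilon\}\ge16$, and put $M_0=(\Delta/352)^{n-1}$. Consider instances with $n$ nodes, at most $\bar m$ capacitated arcs, capacity ratio at most $\kappa$, integer costs, and polytopal uncertainty that affects only the supplies.*

*1) For some such instance, every $\varepsilon$-reformulation by linear inequalities in $(\mathbf x,\delta)$ has at least $M_0$ inequalities, and every scenario formulation that is an $\varepsilon$-reformulation has at least $M_0$ scenarios.*

*2) If $M_0>2^{16}$, then for some such instance, every linear $\varepsilon$-reformulation with any number of auxiliary continuous variables and equations has at least $(M_0/16)^{1/3}-n^2$ inequalities.*

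*Proof.* Let $J=\lfloor\min\{d,\ 1+\bar m/d,\ \kappa/(8\varepsilon)\}\rfloor$. Since $1+\bar m/d\le3d$, we have $J\ge\Delta/16$.

*The network.* For $1\le i\le d$, put
$$J_i=\min\{J,i\}-1,\qquad g_i=128^{\,iJ},\qquad s_{i\ell}=128^{\,iJ-\ell}\quad(0\le\ell\le J_i).$$
Node $i$ has an uncapacitated arc of cost $g_i$ to the sink $n$. For $1\le\ell\le J_i$, it also has an arc to node $i-\ell$, with cost $g_i-g_{i-\ell}-s_{i\ell}\ge0$ and capacity $w_{i\ell}/s_{i\ell}$. There are at most $(J-1)d\le\bar m$ such arcs.

The first-stage vector $\mathbf x$ consists of the numbers $w_{i\ell}\in[1,\kappa]$ and $\xi_i\in[0,2\kappa]$. Node $i\le d$ has supply $b_i=\xi_i+\zeta_i$, where $\zeta_i\ge0$, and the sink absorbs the total. A feasible flow always exists. By flow conservation, every feasible flow costs
$$\sum_{i\le d}g_ib_i-\sum_{i,\ell}s_{i\ell}\,y_{i,i-\ell}.$$
We call the second sum the *saving*.

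*Decisions and scenarios.* The box $\prod_i\{0,\dots,J_i\}$ has $J!\,J^{d-J}\ge(J/\mathrm e)^d$ points. An $\ell_1$-ball of radius $d$ about an integer point contains at most $2^d\binom{2d}{d}\le8^d$ integer points. Greedy selection therefore gives a subset $\mathcal K$ of the box with pairwise $\ell_1$-distances at least $d$ and size
$$M\ge(J/22)^d\ge M_0.$$

For $\mathbf a\in\mathcal K$, define $\mathbf x^{\mathbf a}$ by $\xi^{\mathbf a}_i=2\kappa/s_{i,a_i}$, with $w_{i\ell}=1$ for $\ell\le a_i$ and $w_{i\ell}=\kappa$ for $\ell>a_i$.

For $\mathbf k\in\mathcal K$, put $\zeta_i^{\mathbf k}=2\kappa/s_{i,k_i}$ for $i\ge2$. Fix a large constant $Z$, and choose $\zeta_1^{\mathbf k}\ge0$ so that $\sum_ig_i\zeta_i^{\mathbf k}=Z+\frac\kappa2\sum_ik_i$. Finally, let
$$\gamma_{\mathbf a}=\sum_ig_i\xi_i^{\mathbf a}+Z+\Big(\frac\kappa2-1\Big)\sum_ia_i.$$
We claim that
$$\Pi_0(\mathbf x^{\mathbf a},\boldsymbol\zeta^{\mathbf k})\le\gamma_{\mathbf a}-\frac\kappa2\|\mathbf k-\mathbf a\|_1,\tag{7}$$
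$$\Pi_\varepsilon(\mathbf x^{\mathbf a},\boldsymbol\zeta^{\mathbf a})\ge\gamma_{\mathbf a}-\frac{3\kappa d}{16}.\tag{8}$$

For (7), let $r_i=\max\{a_i,k_i\}$ and saturate the arcs $(i,i-\ell)$ with $\ell\le r_i$. At each node $i\ge2$ this uses at most $2\kappa/s_{i,r_i}\le b_i$ units. Send all remaining supply and all inflow directly to the sink. The saving is $\sum_i[a_i+\kappa(k_i-a_i)^+]$, and (7) follows from the identity $k/2-(k-a)^+=a/2-|k-a|/2$.

For (8), take any feasible flow under the enlarged capacities. The arcs out of node $i\ge2$ with $\ell\le a_i$ save at most $(1+\varepsilon)a_i$. No arc enters $\{i,\dots,d\}$, and the exponents $jJ-a_j$ increase strictly with $j$. Hence the flow leaving $i$ is at most
$$\sum_{j=i}^d4\kappa/s_{j,a_j}\le8\kappa/s_{i,a_i}.$$
The arcs with $\ell>a_i$ save at most $s_{i,a_i}/128$ per unit, and so at most $\kappa/16$ in total. Since $\varepsilon a_i\le\varepsilon J\le\kappa/8$, summing over $i$ gives (8).

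For nonempty $\mathcal I\subseteq\mathcal K$, consider the instance with $\mathcal U=\operatorname{conv}\{\boldsymbol\zeta^{\mathbf k}:\mathbf k\in\mathcal I\}$. Define test points $\mathbf v^{\mathbf a}=(\mathbf x^{\mathbf a},\ \gamma_{\mathbf a}-\kappa d/4)$. By (7), (8) and convexity,
$$\mathbf a\in\mathcal I\ \Rightarrow\ \mathbf v^{\mathbf a}\notin\mathcal E_\varepsilon,\qquad\quad\mathbf a\in\mathcal K\setminus\mathcal I\ \Rightarrow\ \mathbf v^{\mathbf a}\in\mathcal E_0.\tag{9}$$

*Part 1.* Take $\mathcal I=\mathcal K$, so that all $M$ test points must be excluded. We use a hiding-set argument in the sense of Kaibel and Weltge (2015). For $\mathbf a\ne\mathbf a'$ and every $\mathbf k\in\mathcal K$, convexity and (7) give
$$\Pi_0\Big(\frac{\mathbf x^{\mathbf a}+\mathbf x^{\mathbf a'}}2,\boldsymbol\zeta^{\mathbf k}\Big)\le\frac{\gamma_{\mathbf a}+\gamma_{\mathbf a'}}2-\frac\kappa4\big(\|\mathbf k-\mathbf a\|_1+\|\mathbf k-\mathbf a'\|_1\big)\le\frac{\gamma_{\mathbf a}+\gamma_{\mathbf a'}}2-\frac{\kappa d}4.$$
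Thus the midpoint of any two test points lies in $\mathcal E_0$. No valid linear inequality excludes two of them, so $M$ inequalities are needed.

Next, write each scenario of a scenario formulation as a fixed convex combination $\boldsymbol\zeta=\sum_{\mathbf k}\lambda_{\mathbf k}\boldsymbol\zeta^{\mathbf k}$. By (7),
$$\Pi_0(\mathbf x^{\mathbf a},\boldsymbol\zeta)\le\gamma_{\mathbf a}-(1-\lambda_{\mathbf a})\kappa d/2.$$
So this scenario excludes $\mathbf v^{\mathbf a}$ only if $\lambda_{\mathbf a}>1/2$, which holds for at most one $\mathbf a$. Hence $M$ scenarios are needed.

*Part 2* follows from (9) by a counting argument, given in Appendix B. □

The uncertainty sets in this proof may have exponentially many vertices. Theorem 3 concerns size bounds that hold for all uncertainty polytopes, as the bounds of Theorem 1 and of Simchi-Levi et al. (2019) do.

## 5. Conclusion

The worst-case number of inequalities in a single-stage $\varepsilon$-reformulation of the TRMCF problem is $(\Theta(\min\{1+m_c/n,\kappa/\varepsilon\}))^{n-1}$. On dense capacitated networks, exactness requires $2^{\Theta(n\log n)}$ constraints in the worst case. Any fixed percentage of spare capacity reduces this to $2^{O(n)}$ when the capacity ratio is bounded.

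The constants in our bounds have not been optimized, and we make no claim about computational performance. It remains open whether auxiliary variables can reduce the exponent by a constant factor.

## Appendix

### A. Proof of Lemma 2

Let $\mathbf p$ be basic, with a spanning tree of tight arcs. If $q_e(\mathbf p)>0$, then $e$ is not in the tree, and $q_e(\mathbf p)$ is a signed sum of the costs on its fundamental cycle. Put $\nu=m^2$, and let $\boldsymbol\omega\in\mathbb R^\nu$ list the products $\bar u_ef_{e'}$, padded with zeros. Then $\bar{\mathbf u}^T\mathbf q(\mathbf p)=\boldsymbol\sigma^T\boldsymbol\omega$ for some $\boldsymbol\sigma\in\{0,\pm1\}^\nu$.

Let $\lambda=\lceil\log_2\nu!\rceil+3$, and suppose that more than $\nu\lambda$ intervals are met. Taking every $\lambda$-th of them gives positive values $v_i=\boldsymbol\sigma_i^T\boldsymbol\omega$, for $i=0,\dots,\nu$, with $v_{i+1}<v_i/(4\,\nu!)$.

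By Cramer's rule, these $\nu+1$ vectors satisfy a nontrivial relation $\sum_i\alpha_i\boldsymbol\sigma_i=\mathbf 0$ with integers $|\alpha_i|\le\nu!$. If $i$ is the first index with $\alpha_i\ne0$, then
$$v_i\le\nu!\sum_{j>i}v_j\le v_i/3,$$
a contradiction. So at most $\nu\lambda=O(m^4\log(m+1))$ intervals are met. □

### B. Proof of Part 2 of Theorem 3

We count formulations, in the spirit of Rothvoß (2013). We use the following form of a theorem of Warren (1968), stated by Goldberg and Jerrum (1995): if $N\ge\nu$, then $N$ real polynomials of degree at most $t$ in $\nu$ variables have at most $(8\mathrm e\,tN/\nu)^\nu$ sign patterns in $\{-,0,+\}^N$.

Let $D\le n^2$ be the dimension of $\mathbf v=(\mathbf x,\delta)$. Suppose that, for every nonempty $\mathcal I\subseteq\mathcal K$, the corresponding instance has an $\varepsilon$-reformulation with $R$ inequalities, adding redundant ones if necessary. Put $t=R+D$.

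Introduce slack variables $\mathbf s$ and eliminate the auxiliary variables from the resulting equations. What remains describes an affine subspace of $\mathbb R^t$. The projection of the formulation therefore has the form
$$\{\mathbf v:\ \exists\,\mathbf s\in\mathbb R_+^R\text{ with }\mathbf G\mathbf v+\mathbf H\mathbf s=\mathbf h\},$$
with $t$ equations and $t(t+1)$ real coefficients.

By Carathéodory's theorem and Cramer's rule, membership of $\mathbf v^{\mathbf a}$ is determined by the signs of the minors of $[\mathbf H\mid\mathbf h-\mathbf G\mathbf v^{\mathbf a}]$. There are at most $4^t$ minors, each a polynomial of degree at most $t$ in the coefficients.

By (9), different sets $\mathcal I$ give different membership patterns. Hence $2^M-1\le(16M4^t)^{t(t+1)}$, and so
$$M\le t(t+1)(2t+\log_2M+5)\le16\max\{t,\log_2M\}^3.$$
For $M>2^{16}$ we have $M>16(\log_2M)^3$. Thus $t\ge(M/16)^{1/3}$, which gives $R\ge(M_0/16)^{1/3}-n^2$. □
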